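# Sobolev Approximation by Kolmogorov Superpositions: Exponential Width on the Whole Space, Polynomial Width on Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we study how many channels $g(h_1(x_1)+\dots+h_d(x_d))$ are needed to approximate every function in $W^{m+1,\infty}$ to arbitrary accuracy in the $W^{m,\infty}$-norm. We first show that on $\mathbb R^d$, with bounded outer functions, this number is $2^{\Theta(d)}$ for every fixed $m\ge1$. In particular, an explicit smooth function stays at $W^{1,\infty}$-distance at least $1/2$ from all such sums of fewer than $2^{\lfloor(d-3)/2\rfloor}$ channels. We then show that on a cube the number lies between constant multiples of $d^m$ and $d^{m+1}$ for fixed $m$, and has exact order $m^{d-1}$ for fixed $d$. Hence, on a cube, the structured class of Li, Yang and Zhang is the entire Sobolev space once polynomially many channels are allowed.

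## 1. Introduction

Kolmogorov's theorem [5] writes every continuous function on $[0,1]^d$ as

$$
F(x)=\sum_{q=1}^Q g_q\Big(\sum_{p=1}^d h_{q,p}(x_p)\Big) \tag{1.1}
$$

with $Q=2d+1$. We call each summand a *channel*, with *outer function* $g_q$ and *inner functions* $h_{q,p}$. This theorem underlies the fixed-size universal networks of [11, 15]. Its components are irregular, however, and it gives no control of derivatives.

Li, Yang and Zhang [8] constructed fixed-size networks that do approximate derivatives, with a factor $4^d$ in the width. To avoid this factor, they introduced the class $K^s_{d,Q}(\Omega)$ of Sobolev functions that are limits of $Q$ regular channels. They observed that linearly many channels are not guaranteed to suffice in general, and they treated membership in the class as a structural assumption on the target.

This paper asks how large $Q$ must be for that assumption to hold for every target. The answer depends on the domain. For first derivatives, $24d^2$ channels suffice on every cube. On $\mathbb R^d$, exponentially many bounded channels are necessary and sufficient.

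### 1.1. Comparison with existing superposition theorems

| Reference | Domain | Components | Error | Number of channels |
|---|---|---|---|---|
| Kolmogorov [5] | cube | continuous | exact | $2d+1$ |
| Laczkovich [7] | $\mathbb R^d$ | continuous | exact, bounded targets | $O(d)$ |
| Song et al. [17] | cube | $C^2$ | $L^\infty$ | grows with the accuracy |
| Li–Yang–Zhang [8] | cube | $W^{m+1,\infty}_{\rm loc}$ | $W^{m,\infty}$ | assumed of the target |
| Theorem 2.2 | $\mathbb R^d$ | $W^{m+1,\infty}_{\rm loc}$, $g_q$ bounded | $W^{m,\infty}$ | $2^{\Theta(d)}$ |
| Theorem 2.3 | cube | $W^{m+1,\infty}_{\rm loc}$ | $W^{m,\infty}$ | $\Omega(d^m)$ and $O(d^{m+1})$ |

### 1.2. Contribution and related work

Vitushkin and Henkin [18] proved that superpositions with *fixed* $C^1$ inner functions are nowhere dense among continuous functions. Here the inner functions may depend on the target and on the accuracy. Counting Taylor coefficients, an idea that goes back to Hilbert [4] and was applied to Kolmogorov–Arnold networks in [13], gives only polynomial lower bounds in $d$ at a fixed derivative order. Existing derivative estimates for those networks assume a smooth representation of the target [9] or let the architecture grow [6]. The optimal neuron count in [3] concerns function values only.

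The first contribution is the exponential lower bound on $\mathbb R^d$, together with an exponential upper bound. The obstruction is global, since it disappears on every cube. The second contribution is the polynomial construction on cubes, which is within a factor $O(d)$ of optimal for fixed $m$. To our knowledge, both results are new.

Several ingredients are borrowed:

- Staggered grids and additive cell addresses are Kolmogorov's. Gluing Taylor polynomials with product gates, and polarizing products, follow [8].
- Bounding the complexity of a channel through its level sets is in the spirit of [18].
- Lemma 4.3 adapts the classical fact that discrete spectrum forces almost periodicity [10]. Lemma 4.6 uses a compactness argument familiar from additive models [2].
- The cube construction uses Ben-Or's interpolation trick (see [16]), truncated exponentials as in [14], limits of border-rank type [1], and fast corrections in the spirit of Nash [12].

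### 1.3. Organization of the paper

Section 2 states the results, and Section 3 gives the notation and a roadmap. Section 4 develops the tools for the lower bound. Section 5 treats $\mathbb R^d$, Section 6 treats cubes, and Section 7 lists what remains open.

## 2. Main results

Let $m\ge1$ and $s=m+1$. Following [8, Section 2.5], $K^s_{d,Q}(\Omega)$ consists of those $f\in W^{s,\infty}(\Omega)$ that are $W^{m,\infty}(\Omega)$-limits of functions (1.1) with $g_q,h_{q,p}\in W^{s,\infty}_{\rm loc}(\mathbb R)$.

Let $Q_{\rm cube}(d,m)$ be the least $Q$ for which this class equals $W^{s,\infty}(\Omega)$ when $\Omega=(a,b)^d$. By rescaling, it does not depend on $a$ or $b$. Define $Q_{\rm space}(d,m)$ in the same way for $\Omega=\mathbb R^d$, with the added requirement that each outer function be bounded. The bound may depend on the target and on the accuracy, so on a cube this requirement would be vacuous.

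### 2.1. Sobolev approximation on the whole space

Let $k=\lfloor(d-3)/2\rfloor$. We use the variables $(x_1,x_2,\mathbf z,t)\in\mathbb R\times\mathbb R\times\mathbb R^{2k}\times\mathbb R$, leaving one variable unused when $d$ is even. Choose $\chi\in C_c^\infty((-\frac12,\frac12)^{2k+1})$ with $\chi(0)=1$. Choose numbers $\lambda_{\mathbf i}\in(0,1)$ that are linearly independent over $\mathbb Q$, such as the reciprocal square roots of distinct primes. Set

$$
f_*(x_1,x_2,\mathbf z,t)=\sin x_1\sum_{\mathbf i\in\mathbb N^{2k+1}}\chi\big((x_2,\mathbf z)-\mathbf i\big)\cos(\lambda_{\mathbf i}t).
$$

This function and all its derivatives are bounded.

**Theorem 2.1.** *Let $d\ge3$. Let $F$ have the form (1.1), with $C^1$ inner functions and bounded continuous outer functions. If $\|F-f_*\|_{W^{1,\infty}(\mathbb R^d)}\le\frac12$, then*

$$
Q\ge2^{\lfloor(d-3)/2\rfloor}.
$$

Exponentially many channels are also enough.

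**Theorem 2.2.** *For $d\ge3$ and $m\ge1$,*

$$
2^{\lfloor(d-3)/2\rfloor}\le Q_{\rm space}(d,m)\le 2^d(d+1)\binom{d+m}{m}.
$$

Both theorems are proved in Section 5.

### 2.2. Sobolev approximation on cubes

**Theorem 2.3.** *Let $d\ge2$, $m\ge1$ and $m_*=\min\{d,m\}$. Then*

$$
\frac1{m_*}\binom{d+m-1}{m}\le Q_{\rm cube}(d,m)\le24\,m_*^2\,d\binom{d+m-1}{m}.
$$

The proof is given in Section 6. Both upper bounds, here and in Theorem 2.2, are achieved with $C^\infty$ components.

Theorem 2.5 of [8] states that every $f\in K^s_{d,Q}((a,b)^d)$ is approximated arbitrarily well in $W^{s-1,\infty}$ by networks with the activation $\mathtt{DUAF}_\infty$ of that paper, of width at most $2dQ(s^2+9s+10)$ and depth at most $\max\{4s,14\}$. Theorem 2.3 makes this applicable to all targets.

**Corollary 2.4.** *For fixed $s\ge2$, $\mathtt{DUAF}_\infty$-activated networks of width $O(d^{s+1})$ and depth at most $\max\{4s,14\}$ approximate every $f\in W^{s,\infty}((a,b)^d)$ to arbitrary accuracy in $W^{s-1,\infty}$.*

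## 3. Preliminaries and proof roadmap

### 3.1. Basic notations

- The $W^{m,\infty}$- and $C^m$-norms are the maximum of the sup norms of the derivatives of order at most $m$.
- A function $S(x)=\sum_ph_p(x_p)$ is called *additive*.
- $[\tau^k]P$ is the coefficient of $\tau^k$ in a power series $P$.
- $\mathcal R$ is the convolution ring of compactly supported finite signed measures on $\mathbb R$, and $\delta_a$ is the unit mass at $a$.
- The transform $\widehat\mu(\omega)=\int e^{\mathrm i\omega\sigma}d\mu(\sigma)$ is entire for $\mu\in\mathcal R$. Hence $\mathcal R$ is an integral domain. Its fraction field is $\mathbb F$.

If $R(x,y)$ is smooth with bounded derivatives, the chain rule gives, as $K\to\infty$,

$$
\|K^{-m}R(x,Kx)\|_{C^m}\le\langle R\rangle+O(1/K),\qquad \langle R\rangle:=\max_{|\alpha|=m}\sup|\partial_y^\alpha R|. \tag{3.1}
$$

### 3.2. Gates and addresses

Given $J\ge2$, choose a smooth $1$-periodic $\theta$ that equals $1/j$ near $j/J$ for $j=1,\dots,J$. The *gate* $w_j=1-j\theta$ vanishes near $j/J+\mathbb Z$. Hence there is a smooth $1$-periodic $\varrho_j$ with $y-\varrho_j(y)=\lfloor y-j/J\rfloor$ whenever $w_j(y)\ne0$. For $K\in\mathbb N$, put

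$$
\xi_j(x)=x-\varrho_j(Kx)/K,\qquad\text{so that } K\xi_j(x)\in\mathbb Z\ \text{ whenever } w_j(Kx)\neq0 .
$$

We apply $\varrho_j$ and $\xi_j$ to vectors coordinatewise.

Lagrange interpolation gives constants $c_{j,b}$ with

$$
[\tau^b]P=\sum_{j=1}^Jc_{j,b}P(j)\qquad(\deg P<J). \tag{3.2}
$$

Applying this to $\prod_{p\le n}(1-\tau\theta(y_p))$ with $n<J$ gives a signed partition of unity:

$$
\sum_{j=1}^J\Psi_j(y)=1,\qquad\Psi_j(y):=c_{j,0}\prod_{p\le n}w_j(y_p). \tag{3.3}
$$

Finally, fix smooth functions $e_1,\dots,e_d$ with $e_p(\mathbb Z)\subset3\mathbb Z$ such that the *address* $e(\mathbf i)=\sum_pe_p(i_p)$ is injective on $\mathbb Z^d$. To obtain them, enumerate $\mathbb Z$ and interleave binary digits.

### 3.3. Proof ideas and roadmap

An outer function can store one number for each grid cell. Between two cells, its argument runs through the addresses of many other cells. The resulting oscillation is harmless in the uniform norm, but in a Sobolev norm other channels must cancel it.

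On a cube there are finitely many cells, so approximate cancellation is enough. Section 6 achieves it with polynomially many channels.

On $\mathbb R^d$ the oscillation becomes arbitrarily fast, and the lower bound rests on three facts:

1. The channels that move at the same speed in one variable must cancel their oscillations in the remaining variables among themselves (Lemma 4.5).
2. At most one such group contains more than half of the channels. The others are negligible by induction, so the sum behaves like one channel moving at the median speed (Lemma 4.4).
3. One Lipschitz channel carries only $O(L)$ independent values on an $L\times L$ square, whereas $f_*$ carries $L^2$.

Thus every two additional variables double the number of channels.

## 4. Algebraic and analytic properties of channels

In this section $d=2k+3$ and $\mathbf z=(z^k,\dots,z^1)$ with $z^j\in\mathbb R^2$. We fix a function (1.1) with $C^1$ inner and bounded continuous outer functions. Let $S_q^j(z^j)$ be the sum of the two inner functions of channel $q$ that act on $z^j$.

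### 4.1. A scale of seminorms

For a subset $A$ of a seminormed space, let $\dim_\eta A$ be the least dimension of a subspace at distance at most $\eta$ from every point of $A$.

Let $\mathcal B_j$ be the space of bounded functions on $\mathbb N^{2j}\times\mathbb R$. Fixing the first two variables of $y\in\mathcal B_j$ at $z\in\mathbb N^2$ gives a slice $y_z\in\mathcal B_{j-1}$. Define $\|y\|_{(0)}=\sup|y|$ and

$$
\|y\|_{(j)}=\inf\Big\{\eta>0:\ \dim_\eta\{y_z:z\in\{1,\dots,L\}^2\}=o(L^2)\text{ as }L\to\infty\Big\},
$$

where $\dim_\eta$ refers to $\|\cdot\|_{(j-1)}$. By induction, each $\|\cdot\|_{(j)}$ is a seminorm bounded by the sup norm. The triangle inequality follows by adding the approximating subspaces.

These seminorms retain the oscillations of $f_*$ in full.

**Lemma 4.1 (Independent oscillations).** *Let $y(\mathbf z,t)=\sum_\ell a_\ell\cos(\lambda_{\ell,\mathbf z}t)$ be a finite sum, where all the $\lambda_{\ell,\mathbf z}$, $\mathbf z\in\mathbb N^{2j}$, are linearly independent over $\mathbb Q$. Then $\|y\|_{(j)}=\sum_\ell|a_\ell|$.*

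*Proof.* Put $A=\sum|a_\ell|$. The case $j=0$ is Kronecker's approximation theorem. For $j\ge1$, the induction hypothesis gives $\|\sum_zb_zy_z\|_{(j-1)}=A\sum_z|b_z|$ for all finite sums. Hence any vectors $y_z'$ with $\|y_z-y_z'\|_{(j-1)}<A$ are linearly independent. The dimension in the definition is therefore $L^2$ whenever $\eta<A$. ∎

### 4.2. Shifts of the outer functions

For $\boldsymbol\kappa\in L^1(\mathbb R)^Q$ and $0\le j\le k$, define

$$
T_j\boldsymbol\kappa\,(z^j,\dots,z^1,t)=\sum_{q=1}^Q\int\kappa_q(\sigma)\,g_q\Big(\sigma+\sum_{i\le j}S_q^i(z^i)+h_{q,d}(t)\Big)d\sigma .
$$

Since the $g_q$ are bounded, $\sup|T_j\boldsymbol\kappa|\le C\|\boldsymbol\kappa\|_{L^1}$. We apply $\|\cdot\|_{(j)}$ to the restriction of $T_j\boldsymbol\kappa$ to $\mathbb N^{2j}\times\mathbb R$. Taking a slice amounts to a shift:

$$
(T_j\boldsymbol\kappa)_z=T_{j-1}\big((\delta_{S^j_q(z)}*\kappa_q)_q\big). \tag{4.1}
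$$

**Definition 4.2.** A vector $\rho\in\mathcal R^Q$ is called

- *$j$-null* if $\|T_j(\kappa*\rho)\|_{(j)}=0$ for all $\kappa\in L^1(\mathbb R)$;
- *$j$-negligible* if $\mu*\rho$ is $j$-null for some nonzero $\mu\in\mathcal R$;
- *$j$-admissible* if there are an open interval $I$ and a subspace $V\subset C_c^\infty(I)$ of finite codimension such that, for each $\psi\in V$, the function $T_j(\psi*\rho)$ is Lipschitz on $\mathbb R^{2j}$, uniformly in $t$.

Let $\mathcal M_j$ be the set of $j$-negligible vectors. The $j$-null vectors form an $\mathcal R$-module, and $\mathcal M_j$ is the intersection of $\mathcal R^Q$ with their $\mathbb F$-linear span.

The first lemma shows that negligible vectors contribute only a compact error.

**Lemma 4.3 (Compactness).** *Let $\kappa\in L^1(\mathbb R)$, and let $A\subset\mathcal M_j$ be bounded in total variation. Then $\{T_j(\kappa*\rho):\rho\in A\}$ is totally bounded for $\|\cdot\|_{(j)}$.*

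*Proof.* We may assume $\mathcal M_j\ne0$. Take a maximal $\mathbb F$-independent family of null vectors, and let $\mu$ be a nonzero maximal minor of it. By Cramer's rule, $\mu*\rho$ is null for every $\rho\in\mathcal M_j$.

Complexify $T_j$ and the seminorm. By density in $L^1$, we may assume $\widehat\kappa\in C_c^\infty$. Let $\omega_1,\dots,\omega_N$ be the finitely many zeros of $\widehat\mu$ in $\operatorname{supp}\widehat\kappa$. Choose $\vartheta$ with $\widehat\vartheta\in C_c^\infty$ equal to $1$ near $0$, and put

$$
\vartheta_\epsilon(\sigma)=\epsilon\,\vartheta(\epsilon\sigma)\sum_{l=1}^Ne^{-\mathrm i\omega_l\sigma}.
$$

For small $\epsilon$, the function $\widehat\kappa(1-\widehat\vartheta_\epsilon)/\widehat\mu$ belongs to $C_c^\infty$. Thus $\kappa-\kappa*\vartheta_\epsilon\in L^1*\mu$, and

$$
\|T_j(\kappa*\rho)\|_{(j)}=\|T_j(\kappa*\vartheta_\epsilon*\rho)\|_{(j)}\qquad(\rho\in\mathcal M_j).
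$$

If $\widehat\rho_q(\omega_l)=0$ for all $q$ and $l$, then

$$
\|\vartheta_\epsilon*\rho_q\|_{L^1}\le N\int\|\vartheta(\cdot-\epsilon\sigma)-\vartheta\|_{L^1}\,d|\rho_q|(\sigma)\longrightarrow0\qquad(\epsilon\to0).
$$

So $\|T_j(\kappa*\rho)\|_{(j)}=0$ on a subspace of finite codimension in $\mathcal M_j$. The bounded map $\rho\mapsto T_j(\kappa*\rho)$ therefore has finite rank modulo the kernel of the seminorm. ∎

For the next two lemmas, fix $\rho\in\mathcal R^Q$ and $a_1,\dots,a_Q\in C^1(\mathbb R)$, and put

$$
\rho(u)=(\delta_{a_q(u)}*\rho_q)_q .
$$

Let $\rho(u;c)$ be obtained from $\rho(u)$ by keeping the components with $a_q'(u)=c$ and setting the others to zero.

Call $u_0$ *regular* if each difference $a_q'-a_{q'}'$ either is nonzero at $u_0$ or vanishes near $u_0$. Regular points are dense, because the boundary of a closed set is nowhere dense.

**Lemma 4.4 (Transport).** *Let $H\in C^1(\mathbb R)$ with $H(0)=0$. Suppose that, for a dense set of $u$, we have $\rho(u;c)\in\mathcal M_j$ for all $c\ne H'(u)$. Then $\rho(u)-\delta_{H(u)}*\rho(0)\in\mathcal M_j$ for every $u$.*

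*Proof.* The set $\mathcal M_j$ is defined inside $\mathcal R^Q$ by $\mathbb F$-linear equations. After clearing denominators, each has the form $\sum_q\alpha_q*\nu_q=0$ in the unknown $\nu$, with $\alpha\in\mathcal R^Q$. Fix such an $\alpha$ and $\omega\in\mathbb R$, and set

$$
y(u)=\sum_q\widehat\alpha_q(\omega)\widehat\rho_q(\omega)e^{\mathrm i\omega(a_q(u)-H(u))}.
$$

Group the terms of $y'(u)$ by the value $c=a_q'(u)$. The group with $c=H'(u)$ contributes zero. On the dense set, every other group contributes zero because $\rho(u;c)$ satisfies the equation. Since $y'$ is continuous, $y$ is constant. This holds for all $\alpha$ and $\omega$, which proves the claim. ∎

**Lemma 4.5 (Splitting by speed).** *Suppose that all $\rho(u)$ are $j$-admissible with the same $I$ and $V$. If $u_0$ is regular, there is a nonzero $\Delta\in\mathcal R$ such that $\Delta*\rho(u_0;c)$ is $j$-admissible for every $c$.*

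*Proof.* Let $c_1,\dots,c_r$ be the distinct values of $a_q'(u_0)$. By regularity, for $u$ near $u_0$,

$$
\rho(u)=\sum_{l=1}^r\delta_{b_l(u)}*\rho(u_0;c_l),\qquad b_l(u)=c_l(u-u_0)+o(|u-u_0|).
$$

Take $u_i=u_0+i\epsilon$ for $0\le i<r$, and let $\Delta=\det(\delta_{b_l(u_i)})_{i,l}\in\mathcal R$. Fix $\omega$ such that the numbers $e^{\mathrm i\omega c_l}$ are distinct. As $\epsilon\to0$, $\widehat\Delta(\omega/\epsilon)$ tends to their Vandermonde determinant. Hence $\Delta\neq0$ for small $\epsilon$.

By Cramer's rule, $\Delta*\rho(u_0;c_l)=\sum_i\Delta_{li}*\rho(u_i)$, where the cofactors $\Delta_{li}$ are supported within $O(\epsilon)$ of $0$. Fix an interval $I'\Subset I$ and take $\epsilon$ small. The functions $\psi\in C_c^\infty(I')$ with $\Delta_{li}*\psi\in V$ for all $l,i$ form the required subspace of finite codimension. ∎

### 4.3. Separation of transversal channels

The last lemma supplies the admissible vectors from which the induction starts.

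**Lemma 4.6 (Separation).** *Let $P_1,\dots,P_r$ be $C^1$ on a neighborhood $O$ of a point of $\mathbb R^2$, with pairwise linearly independent gradients at that point. There are an open interval $I$ and a subspace $V\subset C_c^\infty(I)$ of finite codimension with the following property. For each $\psi\in V$, some finite signed measure $\nu$ on $O$ has push-forwards*

$$
(P_1)_*\nu=\psi(\sigma)\,d\sigma,\qquad (P_i)_*\nu=0\quad(i\ge2).
$$

*Proof.* Normalize so that the point is $0$, $P_j(0)=0$ and $|\nabla P_j(0)|=1$. Choose $\gamma>0$ with $|\nabla P_i(0)\cdot\nabla P_j(0)|\le1-2\gamma$ for $i\ne j$. Let $N_j(z)=z\cdot\nabla P_j(0)^\perp$. Shrink $O$ so that all pairs $(P_j,N_j)$ and $(P_i,P_j)$, $i\neq j$, are coordinate systems, with Jacobians bounded above and below.

For small $\epsilon$, the set $D_j=\{|P_j|<\epsilon,\ |N_j|<\gamma\epsilon\}$ is a full coordinate rectangle in $O$. On it, $|P_i|\le(1-\gamma)\epsilon+o(\epsilon)<\epsilon$ for $i\ne j$. Put $I=(-\epsilon,\epsilon)$. For $\varphi_j\in L^2(I)$, define

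$$
\nu_j=(2\gamma\epsilon)^{-1}\varphi_j(P_j)\,dP_j\,dN_j\quad\text{on }D_j .
$$

Then $(P_j)_*\nu_j$ has density $\varphi_j$. For $i\ne j$, changing to the coordinates $(P_i,P_j)$ shows that the density of $(P_i)_*\nu_j$ is obtained from $\varphi_j$ by an integral operator with bounded kernel on $I\times I$.

Thus $(\varphi_j)_j\mapsto\big((P_i)_*\sum_j\nu_j\big)_i$ is the identity plus a compact operator on $L^2(I)^r$, and its range has finite codimension. Let $V$ consist of those $\psi$ for which $(\psi,0,\dots,0)$ lies in this range. ∎

## 5. Proof of Theorem 2.1 and Theorem 2.2

### 5.1. The halving argument

We keep the setting of Section 4.

**Proposition 5.1.** *Let $0\le j\le k$. Every $j$-admissible vector $\rho$ with fewer than $2^j$ nonzero components is $j$-negligible.*

*Proof.* We use induction on $j$. The claim is trivial for $\rho=0$, which covers $j=0$. Let $j\ge1$, and let $\rho$ have $N$ nonzero components, where $1\le N<2^j$. For $z\in\mathbb R^2$, put

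$$
\rho[z]=(\delta_{S^j_q(z)}*\rho_q)_q .
$$

By (4.1), all $\rho[z]$ are $(j-1)$-admissible, with the same $I$ and $V$ as $\rho$.

**Step 1**: Reduction to one additive shift.

Write $S^j_q(z)=a_q(z_1)+b_q(z_2)$. Let $H_1(0)=0$, and let $H_1'(u)$ be the $\lceil N/2\rceil$-th smallest of the numbers $a_q'(u)$ with $\rho_q\ne0$. This median is continuous in $u$.

Fix $z_2$ and consider the path $\rho(u)=\rho[u,z_2]$. If $c\neq H_1'(u)$, then $\rho(u;c)$ has at most $N/2<2^{j-1}$ nonzero components. At a regular $u$, Lemma 4.5 and the induction hypothesis give $\Delta*\rho(u;c)\in\mathcal M_{j-1}$, and hence $\rho(u;c)\in\mathcal M_{j-1}$. Lemma 4.4 now yields

$$
\rho[z_1,z_2]-\delta_{H_1(z_1)}*\rho[0,z_2]\in\mathcal M_{j-1}.
$$

The same argument in $z_2$ gives a function $H_2$. With $H(z)=H_1(z_1)+H_2(z_2)$, we obtain

$$
E[z]:=\rho[z]-\delta_{H(z)}*\rho[0]\in\mathcal M_{j-1}\qquad(z\in\mathbb R^2).
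$$

The vectors $E[z]$ are uniformly bounded in total variation.

**Step 2**: The dimension of a single curve.

Fix a nonzero $\psi\in V$, and define

$$
\Gamma(\sigma)=T_{j-1}(\delta_\sigma*\psi*\rho[0]),\qquad \Lambda(z)=T_{j-1}(\psi*\rho[z]).
$$

Both maps are Lipschitz for the sup norm. For $\Gamma$ this follows from the smoothness of $\psi$, and for $\Lambda$ from admissibility. By Lemma 4.3, the differences $\Lambda(z)-\Gamma(H(z))=T_{j-1}(\psi*E[z])$, $z\in\mathbb R^2$, form a totally bounded set for $\|\cdot\|_{(j-1)}$.

Let $J_L=H([0,L]^2)$. The function $H$ takes every value in $J_L$ on the segment joining a minimum point to a maximum point in the square. This segment has length at most $2L$, so its image under $\Lambda$ has an $\eta$-net of size $O(L)$ for each $\eta>0$. Consequently $\dim_\eta\Gamma(J_L)=O(L)$. Since $\Gamma$ is Lipschitz, for every fixed $A$ and $\eta$ we also have

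$$
\dim_\eta\Gamma\big(J_L+[-A,A]\big)=O(L). \tag{5.1}
$$

**Step 3**: Nullity.

Let $\kappa$ be continuous and supported in $[-A,A]$. The slice of $T_j(\kappa*\psi*\rho)$ at $z$ equals

$$
\int\kappa(\sigma)\Gamma(\sigma+H(z))\,d\sigma+T_{j-1}(\kappa*\psi*E[z]).
$$

As $z$ ranges over $\{1,\dots,L\}^2$, the first terms form a set with $\dim_\eta=O(L)$ for every $\eta$, by (5.1) and approximation by Riemann sums. By Lemma 4.3, the second terms lie in a totally bounded set independent of $L$. Hence $\|T_j(\kappa*\psi*\rho)\|_{(j)}=0$.

Such functions $\kappa$ are dense in $L^1$. Thus $\psi*\rho$ is $j$-null, and $\rho$ is $j$-negligible. ∎

### 5.2. The lower bound

*Proof of Theorem 2.1.* Fixing the unused variable if necessary, assume $d=2k+3$. Suppose that $Q<2^k$. The hypothesis implies that $F$ is Lipschitz on $\mathbb R^d$.

**Step 1**: Normalization in $x_1$.

By shrinking finitely many times, choose an open interval $U\subset(0,1)$ with two properties:

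- each $h_{q,1}$ is either constant on $U$ or has nowhere vanishing derivative there;
- for any two channels of the second kind, $h'_{q,1}/h'_{q',1}$ is constant either on all of $U$ or on no subinterval.

Group the channels of the second kind into classes $C$ with constant ratios. After an affine change of the argument of each $g_q$, we may assume that $h_{q,1}=a_C$ on $U$ for all $q\in C$.

We apply Section 4 to this representation, using the paths

$$
\rho^C(u)=\big(\mathbf 1_{q\in C}\,\delta_{h_{q,2}(u)}\big)_q .
$$

**Step 2**: The dependence on $x_2$ is negligible.

Let $u_0$ be regular for the family consisting of all the $h_{q,2}$ and the zero function. For $x_1\in U$ and $x_2$ near $u_0$, each channel depends on $(x_1,x_2)$ only through $x_1$, only through $x_2$, or only through one of the functions

$$
P_{C,c}(x_1,x_2)=a_C(x_1)+h_{q,2}(x_2)-h_{q,2}(u_0),\qquad q\in C,\quad h_{q,2}'(u_0)=c\ne0 .
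$$

By regularity, $P_{C,c}$ does not depend on the choice of $q$. Its gradient at $(x_1,u_0)$ is $(a_C'(x_1),c)$. By the choice of $U$, for $x_1$ outside a nowhere dense set these gradients and the two coordinate vectors are pairwise independent.

Apply Lemma 4.6 at such a point, with $P_1=P_{C,c}$. For each $\psi$ in a subspace of finite codimension, it gives a measure $\nu$ with

$$
T_k\big(\psi*\rho^C(u_0;c)\big)=\int F(x_1,x_2,\cdot,\cdot)\,d\nu(x_1,x_2).
$$

The right side is Lipschitz, so $\rho^C(u_0;c)$ is $k$-admissible. By Proposition 5.1, it is $k$-negligible. Lemma 4.4 with $H=0$ then gives

$$
\rho^C(u)-\rho^C(0)\in\mathcal M_k\qquad(u\in\mathbb R). \tag{5.2}
$$

**Step 3**: The contradiction.

Choose $\zeta\in C_c^\infty(U)$ with $\zeta\ge0$ and $\int\zeta=1$. Then

$$
D(u):=-\int\zeta'(x_1)F(x_1,u,\cdot,\cdot)\,dx_1=\sum_CT_k\big(\kappa_C*\rho^C(u)\big),
$$

where $\kappa_C\in L^1$ is the density of the push-forward of $-\zeta'\,dx_1$ under $a_C$. By (5.2) and Lemma 4.3, the set $\{D(u):u\in\mathbb R\}$ is totally bounded for $\|\cdot\|_{(k)}$.

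On the other hand, $F-f_*$ is $\frac12$-Lipschitz in $x_1$. For $\ell\in\mathbb N$ and $\mathbf z\in\mathbb N^{2k}$, this gives

$$
\big|D(\ell)(\mathbf z,t)-\beta\cos(\lambda_{\ell,\mathbf z}t)\big|\le\tfrac12,\qquad\beta:=\int\zeta(x_1)\cos x_1\,dx_1\ge\cos1>\tfrac12 .
$$

By Lemma 4.1, $\|D(\ell)-D(\ell')\|_{(k)}\ge2\beta-1>0$ for all $\ell\ne\ell'$. This contradicts total boundedness. ∎

### 5.3. The upper bound

*Proof of Theorem 2.2.* The lower bound follows from Theorem 2.1, since $W^{s,\infty}_{\rm loc}(\mathbb R)\subset C^1(\mathbb R)$.

For the upper bound, mollification lets us assume that all derivatives of $f$ are bounded. Use (3.3) in $d$ variables with $J=d+1$, and set

$$
F_K(x)=\sum_{j=1}^{d+1}\Psi_j(Kx)\sum_{|\alpha|\le m}\frac{\partial^\alpha f(\xi_j(x))}{\alpha!}\big(x-\xi_j(x)\big)^\alpha .
$$

Taylor's formula with integral remainder gives $f-F_K=K^{-m-1}R_K(x,Kx)$, where the derivatives of $R_K$ are bounded uniformly in $K$. Hence $\|f-F_K\|_{C^m}=O(1/K)$.

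Each of the $(d+1)\binom{d+m}m$ terms of $F_K$ has the form $\varphi(\xi_j(x))\prod_pu_p(x_p)$. Here $\varphi$ is bounded, $u_p$ vanishes wherever $w_j(Kx_p)$ does, and after rescaling $|u_p|\le1/d$.

Let $S(x)=\sum_pe_p(K\xi_j(x_p))$. Distinct addresses are at least $3$ apart. So there is a smooth $g$, bounded together with all its derivatives, such that

$$
g(e(\mathbf i)+\sigma)=\varphi(\mathbf i/K)\,\sigma^d/d!\qquad(\mathbf i\in\mathbb Z^d,\ |\sigma|\le1).
$$

We claim that

$$
\varphi(\xi_j(x))\prod_pu_p(x_p)=\sum_{\epsilon\in\{0,1\}^d}(-1)^{d-|\epsilon|}\,g\Big(S(x)+\sum_p\epsilon_pu_p(x_p)\Big).
$$

If some $u_p(x_p)=0$, both sides vanish. Otherwise $S(x)$ is the address of $K\xi_j(x)$, and the mixed difference of $\sigma^d/d!$ equals $\prod_pu_p(x_p)$. Thus each term of $F_K$ is a sum of $2^d$ channels. ∎

## 6. Proof of Theorem 2.3

We work on $[0,1]^d$, and all components in the construction are smooth. Put $n=d-1$ and $x=(x',x_d)$. Let $\Sigma_Q$ be the $C^m$-closure of the sums of $Q$ channels, so that $\Sigma_Q+\Sigma_{Q'}\subset\Sigma_{Q+Q'}$. Throughout, $S=\sum_ph_p(x_p)$ is a real additive function.

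### 6.1. Multiplying a channel by a product

Let $Z=\sum_{l\ge1}Z_l(x)\tau^l$ be a formal series with *complex* additive coefficients. For smooth $g:\mathbb R\to\mathbb C$, define the formal series

$$
g(S+Z)=\sum_{j\ge0}g^{(j)}(S)Z^j/j!.
$$

This substitution respects products of functions $g$. The first lemma recovers its coefficients from real channels.

**Lemma 6.1 (Complex shifts).** *For smooth $g_{k,l}:\mathbb R\to\mathbb C$,*

$$
\operatorname{Re}\sum_{k=0}^D\sum_{l=0}^{\ell}[\tau^k]\,Z^lg_{k,l}(S+Z)\in\Sigma_{(\ell+1)(2D+1)} .
$$

*Proof.* First let $\ell=0$, and truncate $Z$ at degree $D$. For $v\in\mathbb C$, the function $S_v=S+2\operatorname{Re}Z(v)$ is real and additive. In the Taylor expansion of $g(S_v)$ in the monomials $v^a\bar v^b$, the coefficient of $v^k$ is $[\tau^k]g(S+Z)$.

If $a+b\le k\le D$, then $a-b\equiv k\pmod{2D+1}$ only for $(a,b)=(k,0)$. With $\omega=e^{2\pi\mathrm i/(2D+1)}$, it follows that

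$$
\frac{r^{-k}}{2D+1}\sum_{\nu=0}^{2D}\omega^{-k\nu}g(S_{r\omega^\nu})\longrightarrow[\tau^k]g(S+Z)\quad\text{in }C^m\text{ as }r\to0 .
$$

The same $2D+1$ additive functions serve every $k$ and $g$. This proves the case $\ell=0$.

In general, let $\widetilde g$ be an $l$-fold antiderivative of $g$. Then $[\tau^k]Z^lg(S+Z)$ is the $l$-th derivative at $\lambda=1$ of the polynomial $\lambda\mapsto[\tau^k]\widetilde g(S+\lambda Z)$. Approximate all these derivatives by difference quotients on the same $\ell+1$ nodes, and apply the first case at each node. ∎

This replaces the factor $2^d$ of Section 5.3 by a polynomial one.

**Lemma 6.2 (Product weights).** *For smooth real $G,u_1,\dots,u_d$,*

$$
G(S)\prod_{p=1}^du_p(x_p)\in\Sigma_{(m_*+1)(2d+1)} .
$$

*Proof.* For $\epsilon>0$, put

$$
Y=\sum_p\log\big(1+\tau e^{-\mathrm ih_p/\epsilon}u_p\big),\qquad Z=-\mathrm i\epsilon Y,\qquad g_l(\sigma)=\frac{(-1)^l}{l!}G^{(l)}(\sigma)e^{\mathrm i\sigma/\epsilon}.
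$$

We have $e^{\mathrm i(S+Z)/\epsilon}=e^{\mathrm iS/\epsilon}e^Y$, whose $\tau^d$-coefficient is $\prod_pu_p$. We also have the formal Taylor identity $\sum_l(-Z)^lG^{(l)}(S+Z)/l!=G(S)$. Therefore

$$
G(S)\prod_pu_p=\sum_{l=0}^d[\tau^d]\,Z^lg_l(S+Z).
$$

By Lemma 6.1, the real part of the sum over $l\le m_*$ belongs to the stated class.

Every remaining term has $l\geq m+1$. It is a finite sum of expressions $\epsilon^jR(x,h_1/\epsilon,\dots,h_d/\epsilon)$ with $j\ge m+1$, where $R$ is smooth, independent of $\epsilon$, and periodic in its last $d$ arguments. Its $C^m$-norm is therefore $O(\epsilon)$. Let $\epsilon\to0$. ∎

To save a further factor of $d$, we treat the Taylor terms of top order on two scales. Let $\mathcal T_Q$ consist of the smooth $R(x,y)$, $1$-periodic in $y$, for which the $C^m$-distance from $K^{-m}R(x,Kx)$ to $\Sigma_Q$ tends to zero as $K\to\infty$. Then $\mathcal T_Q+\mathcal T_{Q'}\subset\mathcal T_{Q+Q'}$. By (3.1), $\mathcal T_Q$ is closed for the seminorm $\langle\cdot\rangle$.

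**Lemma 6.3 (Fast weights).** *Let $\pi_p(x_p,y_p;\tau)$ be real polynomials in $\tau$ whose coefficients are smooth and $1$-periodic in $y_p$. Let $E=\sum_{k\le D}b_k[\tau^k]\prod_{p=1}^d\pi_p$ with $b_k\in\mathbb R$. Then $G(S)E\in\mathcal T_{2(D+d)+1}$ for every smooth real $G$.*

*Proof.* For $\eta,\epsilon>0$, put

$$
Y=\sum_p\log\big(1+\eta^{-1}\tau e^{-\mathrm ih_p/\epsilon}\pi_p\big),\qquad g(\sigma)=G(\sigma)e^{\mathrm i\sigma/\epsilon}.
$$

Then

$$
\eta^dg(S-\mathrm i\epsilon Y)=G(S-\mathrm i\epsilon Y)\prod_p\big(\eta e^{\mathrm ih_p/\epsilon}+\tau\pi_p\big).
$$

Apply $\operatorname{Re}\sum_kb_k[\tau^{k+d}]$ to both sides, and call the result $R(x,y)$. By Lemma 6.1, $R(x,Kx)\in\Sigma_{2(D+d)+1}$ for every $K$.

The seminorm $\langle\cdot\rangle$ involves only derivatives in $y$, so the right side gives $\langle R-G(S)E\rangle\le C\eta+C_\eta\epsilon$. Let $\epsilon\to0$ and then $\eta\to0$. ∎

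### 6.2. Table lookup

For each gate $w_j$ and smooth $\varphi$, there is a channel $G(S)$ with

$$
G(S(x))=\varphi(\xi_j(x'),x_d)\qquad\text{whenever }\prod_{p\le n}w_j(Kx_p)\ne0. \tag{6.1}
$$

Indeed, take $S=x_d+\sum_{p\le n}e_p(K\xi_j(x_p))$. Then (6.1) prescribes $G$ smoothly on finitely many disjoint closed intervals.

In the uniform norm, $2n$ such tables can encode $n$ functions at once.

**Lemma 6.4 (Simultaneous lookup).** *Let $\phi_1,\dots,\phi_n$ be smooth and $\eta>0$. There are constants $v_{q,a}$ and functions $\Theta_q=G_q(S_q)\prod_{p\le n}u_{q,p}(x_p)$, $1\le q\le2n$, such that $|\phi_a-\sum_qv_{q,a}\Theta_q|\le\eta$ on the cube for every $a$.*

*Proof.* Use the gates with $J=2n$. For $1\le a,b\le n$, formula (3.2) gives

$$
\sum_qc_{q,b-1}\,q^{a-1}\prod_{p\le n}w_q(y_p)=[\tau^{b-a}]\prod_{p\le n}(1-\tau\theta(y_p)).
$$

The right side is $0$ for $b<a$, is $1$ for $b=a$, and is always bounded. Put $v_{q,a}=q^{a-1}\lambda^{-a}$ and $\varphi_q=\sum_bc_{q,b-1}\lambda^b\phi_b$. Then, uniformly in $x$ and $y$,

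$$
\sum_qv_{q,a}\,\varphi_q(x)\prod_{p\le n}w_q(y_p)=\phi_a(x)+O(\lambda).
$$

Fix a small $\lambda>0$. Set $y=Kx'$ and replace $\varphi_q(x)$ by $\varphi_q(\xi_q(x'),x_d)$, at a uniform cost $O(1/K)$. For large $K$, the claim follows from (6.1). ∎

### 6.3. The upper bound

A function in $W^{m+1,\infty}((0,1)^d)$ extends to $C^m([0,1]^d)$, so we may assume that $f$ is a polynomial. Use (3.3) in the $n$ variables $x'$ with $J=d$. Multi-indices in this subsection have $n$ entries. Let

$$
A=\binom{d+m-2}{m-1}
$$

be the number of such multi-indices of order less than $m$.

**Step 1**: Terms of order less than $m$.

Define

$$
F_K(x)=\sum_{j=1}^d\Psi_j(Kx')\sum_{|\alpha|<m}\frac{\partial^\alpha f(\xi_j(x'),x_d)}{\alpha!}\big(x'-\xi_j(x')\big)^\alpha .
$$

By (6.1) and Lemma 6.2, $F_K\in\Sigma_{Q_1}$ with $Q_1=dA(m_*+1)(2d+1)$. Taylor's formula and (3.1) give

$$
\|f-F_K-K^{-m}R_0(x,Kx)\|_{C^m}=O(1/K), \tag{6.2}
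$$

where

$$
R_0(x,y)=\sum_{|\alpha|=m}\frac{\partial^\alpha f(x)}{\alpha!}E_\alpha(y),\qquad E_\alpha(y)=\sum_{j=1}^d\Psi_j(y')\,\varrho_j(y')^\alpha .
$$

**Step 2**: Decomposition of the remainder.

Let $\mathbf e_a$ be the $a$-th unit multi-index. Then

$$
R_0=\sum_{|\gamma|=m-1}\sum_{a=1}^n\frac{\partial^{\gamma+\mathbf e_a}f(x)}{m\,\gamma!}E_{\gamma+\mathbf e_a}(y).
$$

For each $\gamma$, apply Lemma 6.4 to the $n$ coefficient functions. This approximates $R_0$ arbitrarily well in $\langle\cdot\rangle$ by a sum of at most $2nA$ terms

$$
G(S(x))\prod_{p\le n}u_p(x_p)\sum_{a=1}^nv_aE_{\gamma+\mathbf e_a}(y). \tag{6.3}
$$

**Step 3**: Realization of one term.

Let $P_l(y;\tau)$ be the polynomial in $\tau$ of degree at most $n$ with $P_l(y;j)=w_j(y)\varrho_j(y)^l$ for $1\le j\le d$. In particular, $P_0=1-\tau\theta(y)$ has degree at most one. Put

$$
W(y;\tau)=\sum_av_aP_{\gamma_a+1}(y_a;\tau)\prod_{p\ne a}P_{\gamma_p}(y_p;\tau).
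$$

Each product has at most $m_*$ factors other than $P_0$. Hence both $W$ and $\prod_pP_{\gamma_p}$ have degree less than $M=(m_*+1)n$. Moreover,

$$
\sum_av_aE_{\gamma+\mathbf e_a}=\sum_jc_{j,0}W(y;j)=\sum_{k<M}b_k[\tau^k]W,\qquad b_k=\sum_jc_{j,0}j^k .
$$

Take $\pi_d=1$ and

$$
\pi_p=u_p(x_p)\big(P_{\gamma_p}(y_p;\tau)+\tau^Mv_pP_{\gamma_p+1}(y_p;\tau)\big)\qquad(p\le n).
$$

For $0\le k<M$, the degree bounds give $[\tau^{M+k}]\prod_p\pi_p=\prod_pu_p\cdot[\tau^k]W$. Lemma 6.3 with $D=2M-1$ therefore places (6.3) in $\mathcal T_{4M+2d-1}$.

**Step 4**: The count.

We have shown that $R_0\in\mathcal T_{Q_2}$ with $Q_2=2nA(4M+2d-1)$. Letting $K\to\infty$ in (6.2) gives $f\in\Sigma_{Q_1+Q_2}$, where

$$
Q_1+Q_2=A\big[(m_*+1)(2d^2+d+8n^2)+2n(2d-1)\big]\le24\,m_*d^2A .
$$

Finally, $dA=\frac{dm}{d+m-1}\binom{d+m-1}m\le m_*\binom{d+m-1}m$. This proves the upper bound.

### 6.4. The lower bound

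We apply the classical count of Taylor coefficients on a product grid of $N^d$ points. The derivatives of orders $1,\dots,m$ of a function (1.1) at these points are $N^d\big(\binom{d+m}m-1\big)$ numbers. By the chain rule, they are fixed polynomials in $Qm(N^d+dN)$ values of derivatives of the outer and inner functions.

If $Qm<\binom{d+m}m-1$ and $N$ is large, these polynomials are algebraically dependent. The resulting identity passes to $C^m$-limits. By Hermite interpolation, some polynomial target violates it. With $B=\binom{d+m-1}m\ge d$, we conclude that

$$
Q_{\rm cube}(d,m)\ge\frac1m\left(\binom{d+m}m-1\right)=\frac Bm+\frac Bd-\frac1m\ge\frac B{m_*}.
$$

This completes the proof of Theorem 2.3. ∎

## 7. Conclusion

A fixed number of smooth Kolmogorov channels approximates every $W^{m+1,\infty}$ function in $W^{m,\infty}$. For fixed $m$, this number is polynomial in $d$ on a cube and, with bounded outer functions, exponential in $d$ on $\mathbb R^d$.

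Three points remain open. On $\mathbb R^d$, our bounds place the base of the exponential between $\sqrt2$ and $2$. We do not know whether Theorem 2.1 holds for unbounded outer functions. On cubes, a factor $d$ separates the two bounds for fixed $m$. They exclude linearly many channels for every $m\ge2$, but they do not decide this for $m=1$.
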